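\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{What Should the Human See?\\ Adversarial Elicitation with Filtered Oversight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

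\begin{abstract}
A principal commits to an algorithm for most cases and leaves the rest to an uncommitted human. She faces an informed agent with state-independent preferences and expects the worst equilibrium in which at least two messages are used. In \citet{iak} the human reads the agent's report, and the proposed optimal mechanisms elicit a yes-no answer. I ask what the human should be shown. With finitely many states and a generic restriction on ties, I characterize the best guarantee when she sees only a noisy, full-support label of the report. It is the full-commitment payoff after merging the states that induce the same preferences over lotteries on her possible responses. If different states have different ideal actions, nothing is merged, and the guarantee comes arbitrarily close to the full-commitment optimum. For smooth preferences with a unique, interior and nondegenerate uninformed optimum, three almost uninformative labels make truth-telling the unique non-pooling equilibrium of a direct mechanism, for any number of states. Two labels never guarantee more than a yes-no answer is worth. The mechanisms use no transfers or verification, and the human has no information of her own.
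\end{abstract}

\section{Introduction}

When an algorithm hands a case to a human, how much of the file should go with it? The obvious answer is all of it, since the human shares the organization's goals and decides better when she knows more. But the file is written by an interested party, and what he writes depends on how it will be read.

\citet{iak} offers a model in which this question matters. An agent knows the state and wants a high action in every state. The principal follows a committed plan with probability $\chi$ and otherwise lets a human best-respond to the agent's message. A mechanism is judged by its \emph{guarantee}, the principal's lowest payoff over the equilibria with at least two on-path messages. Full commitment guarantees no gain from communication, whereas a little discretion can. The gain is limited, however. The paper's \emph{polarizing} mechanisms extract one yes-no answer. It reaches the full-commitment payoff $\overline V$ for two states, and argues that with more states every truthful equilibrium is generally accompanied by a coarse one.

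That analysis takes for granted that the human and the algorithm see the same report. I let the algorithm pass the report through a \emph{filter}, so that the human sees only a random label. The preferences, the constant commitment probability and the solution concept stay as they were. There are three main findings.

\begin{itemize}
\item \emph{The principal can secure exactly the distinctions that the human cares about.} Call two states equivalent if they induce the same preferences over lotteries on the actions the human might take. Under a generic restriction on ties, the supremum of the guarantees of full-support filters is the full-commitment payoff with equivalent states merged (Theorem~\ref{thm:main}). Preferences need only be continuous.

\item \emph{Generically, adversarial selection among non-pooling equilibria costs nothing.} If in addition the states have distinct ideal actions, the supremum is $\overline V$. For every prior, this covers a residual set of preferences (Corollary~\ref{cor:generic}). With $n$ states, $\overline V$ can be nearly $n/2$ times the value of the best yes-no answer.

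\item \emph{Three labels suffice, and two do not.} Suppose preferences are smooth and nondegenerate at a unique, interior uninformed optimum. Then a filter with three almost uninformative labels makes truth-telling the unique non-pooling equilibrium of a direct mechanism (Theorem~\ref{thm:three}). With two labels, the guarantee never exceeds the value of a yes-no answer (Proposition~\ref{prop:binary}).
\end{itemize}

These results are possible even though all types of the agent rank all messages identically. A filter lets the principal offer many more messages than there are labels. If the messages are suitably arranged, the agent is willing to use two of them only when the human's responses to \emph{all} labels line up with prescribed targets. The targets are in turn best responses only when the reports are accurate.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:example} solves a three-state example, and Section~\ref{sec:bench} gives benchmarks. Section~\ref{sec:wc} states the theorems. Section~\ref{sec:disc} discusses their limits, including the exclusion of pooling. Proofs are in Section~\ref{sec:proofs}.

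\section{Literature}\label{sec:lit}

The closest work is \citet{iak}. I take from it the environment, the worst-case criterion, the formula for $\overline V$, and the device of using the committed plan to offset the human's anticipated response. The proof of Theorem~\ref{thm:three} also builds on its idea of polarization: an equilibrium is pinned down by requiring the largest feasible spread between two responses. None of my proofs relies on its characterization of optimal unfiltered mechanisms.

That noise can help communication is well known \citep{myerson,forges,bbk,ghps}. \citet{bs} introduce noisy devices into contracting with imperfect commitment. \citet{whit19} lets a receiver garble the sender's message, and shows that with two actions garbling can replace commitment. \citet{ball} shows that an intermediary can help a receiver by coarsening manipulable data. For state-independent sender preferences, \citet{lr} study cheap talk and \citet{cd} study mediation; see also \citet{sal}. These papers ask what some equilibrium can achieve. Here the best equilibrium payoff is already available without noise, and the filter serves to remove the other equilibria.

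The paper also belongs to implementation theory. Supplying incentives through rare events is the method of virtual implementation \citep{am}, which relies on preferences that vary with the state. \citet{bcs} study a planner who best-responds to the reports of several completely informed agents. \citet{whit26} uses transfers among agents to make truth-telling the unique equilibrium of a direct mechanism. I have a single agent, no transfers and no variation in his preferences. Finally, a strictly convex menu makes a choice reveal a linear objective, which is the principle behind proper scoring rules \citep{mcc}. I apply it to the agent's forecast of the human's behavior.

\section{The Model}\label{sec:model}

An agent (he) observes a state $\theta$ in a finite set $\Theta$, with $|\Theta|=n\ge2$ and full-support prior $\rho$. A principal (she) takes an action $a\in[0,1]$. The agent's utility $u_A(a)$ is continuous and strictly increasing, with $u_A(0)=0$ and $u_A(1)=1$. The principal's utility $u_P(a,\theta)\in[0,1]$ is continuous in $a$. I identify an action with the utility $u=u_A(a)$ that it gives the agent, and write
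\[\gamma_\theta(u)=u_P(u_A^{-1}(u),\theta).\]
For a nonzero $\nu\in\R^\Theta_+$, viewed as an unnormalized belief, let
\[B(\nu)=\argmax_{u\in[0,1]}\sum_\theta\nu_\theta\gamma_\theta(u),\qquad I(\nu)=\conv B(\nu).\]
The interval $I(\nu)$ collects the agent's payoffs from mixed best responses. Both correspondences are invariant to rescaling $\nu$ and have closed graphs. Products such as $\rho h$ are coordinatewise, and $\nu\gg0$ means that every coordinate is positive.

A \emph{mechanism} $Q=(\mM,S,\kappa,\pi,\chi)$ specifies finite sets of messages $\mM$ and labels $S$, a \emph{filter} $\kappa_m\in\Delta(S)$ and a plan $\pi_m\in\Delta([0,1])$ for each message $m$, and a commitment probability $\chi$. After message $m$, the action is drawn from $\pi_m$ with probability $\chi$. Otherwise a human with the principal's preferences sees a label $s\sim\kappa_m$, and nothing else, and chooses the action. The filter has \emph{full support} if $\kappa_m(s)>0$ for all $m$ and $s$. It is \emph{transparent} if $s=m$ always, which is the case studied by \citet{iak}.

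\paragraph{Equilibrium.} Let $\sigma_A:\Theta\to\Delta(\mM)$ and $\sigma_P:S\to\Delta([0,1])$ be the strategies, and let $x_s$ be the mean of $\sigma_P(s)$. Message $m$ gives every type the payoff
\[U_A(m)=\chi\,\E_{\pi_m}[u]+(1-\chi)\,\kappa_m\cdot x .\]
Label $s$ has probability $k^s_\theta=\sum_m\sigma_A(m|\theta)\kappa_m(s)$ in state $\theta$. An \emph{equilibrium} satisfies three conditions.
\begin{enumerate}
\item \emph{Agent-optimality.} Every on-path message maximizes $U_A$.
\item \emph{Principal-optimality.} If $k^s\ne0$, then $\sigma_P(s)$ is supported on $B(\rho k^s)$. After an off-path label the human takes action $0$.
\item \emph{No perfect pooling.} At least two messages are on path.
\end{enumerate}
The off-path convention and condition 3 follow \citet{iak}. The convention is irrelevant for full-support filters. A profile that satisfies conditions 1 and 2 but not 3 is a \emph{pooling profile}.

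\paragraph{Worst-case implementation.} The \emph{guarantee} $G(Q)$ is the infimum of the principal's expected payoff over the equilibria of $Q$. If there are none, it is the no-communication payoff $V_B=\max_u\sum_\theta\rho_\theta\gamma_\theta(u)$. Let $V^F=\sup_QG(Q)$, and let $V^\star$ be the supremum over transparent mechanisms.

\paragraph{Offsetting plans.} The constructions use one form of plan. Fix a filter, a vector of \emph{targets} $b\in[0,1]^S$, lotteries $\hat\pi_m$ with a common mean, and $\chi\in[1/2,1)$. The \emph{offsetting plan} $\pi_m$ draws from $\hat\pi_m$ with probability $(2\chi-1)/\chi$ and otherwise takes the action $1-\kappa_m\cdot b$. Then
\begin{equation}\label{eq:offset}
U_A(m)=\text{constant}+(1-\chi)\,\kappa_m\cdot(x-b).
\end{equation}
The set of equilibria therefore depends only on $\kappa$ and $b$. The lottery $\hat\pi_m$ is carried out with overall probability $2\chi-1$.

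\section{Illustrative example}\label{sec:example}

Let $\theta$ be uniform on $\{0,\frac12,1\}$, with $u_A(a)=a$ and $u_P=1-(a-\theta)^2$. The human chooses her posterior mean. Set $\chi=1/2$ and use the following mechanism, whose filter moves a report to each adjacent label with probability $1/5$.
\[
\begin{array}{c|ccc|c}
\text{message}&\kappa_m(-)&\kappa_m(0)&\kappa_m(+)&\text{committed action}\\\hline
l&4/5&1/5&0&0.82\\
i&1/5&3/5&1/5&0.50\\
h&0&1/5&4/5&0.18
\end{array}
\]
This is the offsetting plan for the targets $b=(0.1,0.5,0.9)$, which are the human's responses under truth-telling.

\begin{lemma}
In the unique equilibrium, types $0,\frac12,1$ report $l,i,h$ respectively.
\end{lemma}

\begin{proof}
Truth-telling is an equilibrium by \eqref{eq:offset}. In any equilibrium all three labels are on path. Put $y_s=2x_s-1$.

Suppose that $h$ is on path. Then $U_A(h)\ge U_A(l)$, which says $y_+-y_-\ge8/5$. Let $p/5$ and $q/5$ be the probabilities of labels $+$ and $-$ in the middle state. By Bayes' rule, $y_+\le4/(4+p)$ and $-y_-\le4/(4+q)$. The sum of these bounds is convex in the middle type's strategy. It equals $3/2$, $8/5$ and $3/2$ when he reports $l$, $i$ and $h$. Hence he reports $i$ and both bounds are tight. Tightness requires type $1$ to report $h$ and type $0$ to report $l$.

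Suppose instead that only $l$ and $i$ are on path. Let $t_\theta=\sigma_A(i|\theta)$, $t=\sum_\theta t_\theta>0$ and $d=t_1-t_0\le\min\{1,t,3-t\}$. Then
\[20\,[U_A(i)-U_A(l)]=\frac{3d}{4-t}+\frac{4d}{3+2t}+\frac dt-\frac{16}5 .\]
The first three terms are at most $\frac65,\frac45,1$ if $t\le\frac32$, and at most $\frac32,\frac45,\frac23$ otherwise. So $U_A(i)<U_A(l)$, a contradiction.
\end{proof}

No transparent mechanism achieves this: if it has an equilibrium, it has one with only two on-path messages (Proposition~\ref{prop:binary}).

\section{Benchmarks}\label{sec:bench}

For a partition $\mC$ of $\Theta$, let
\[V(\mC)=\max_{u\in[0,1]}\ \sum_{C\in\mC}\Big(\sum_{\theta\in C}\rho_\theta\gamma_\theta\Big)^{co}(u),\]
where $co$ denotes the concave envelope. This is the principal's best payoff from assigning one lottery to each cell, subject to all lotteries having the same mean. The coarsest partition gives $V_B$. The finest gives the full-commitment payoff $\overline V$ of \citet[Proposition 1]{iak}. In any equilibrium of any mechanism all types obtain the same expected utility, so
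\[V^\star\le V^F\le\overline V.\]
Let $V_2$ be the maximum of $V(\mC)$ over partitions with at most two cells. It is the value of a truthful answer to the best yes-no question. An equilibrium with two on-path messages offers two lotteries with a common mean, and so yields at most $V_2$. In particular, $V_2$ bounds the guarantee of every polarizing mechanism.

\begin{proposition}\label{prop:binary}
Suppose that either (a) $Q$ has at most two labels, or (b) $Q$ is transparent, $\Theta\subset[0,1]$ and $u_P=1-(a-\theta)^2$. If $Q$ has an equilibrium, it has one with exactly two on-path messages. Hence $G(Q)\le V_2$.
\end{proposition}

Part (b) is a special case of the reduction to two messages in \citet{iak}. I include a proof to keep the comparison self-contained.

\begin{example}\label{ex:gap}
Let $\Theta=\{0,\frac12,1\}$, $\rho=(0.8,0.1,0.1)$, $u_P=1-(a-\theta)^2$ and $u_A=\sqrt a$. Then $\gamma_\theta(u)=1-(u^2-\theta)^2$, and $\gamma_0$ is strictly concave. For $\theta>0$, the envelope $\gamma_\theta^{co}$ is linear on $[0,\sqrt{2\theta/3}]$ and touches $\gamma_\theta$ there only at the endpoints. The unique optimal mean is $\bar u\approx0.358<\sqrt{1/3}$. So the unique optimal plan gives type $0$ the sure action $\bar u$ and gives each other type a lottery on $\{0,\sqrt{2\theta/3}\}$. These three lotteries differ, and therefore $V^\star\le V_2<\overline V$.
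\end{example}

\begin{example}\label{ex:large}
Let $\rho$ be uniform. Let the functions $\gamma_\theta$ have disjoint supports, with each equal to $1$ at two points symmetric about $1/2$. Then $\overline V=1$. Since $\sum_\theta\gamma_\theta\le1$, each cell of a partition contributes at most $1/n$, so $V_2\le2/n$.
\end{example}

\section{Worst-case implementation}\label{sec:wc}

\subsection{Characterization}

\begin{assumption}[Ties]\label{as:ties}
(a) The principal has a unique optimal action $u_\rho$ at the prior and a unique ideal action $u_\theta$ in each state. The $u_\theta$ are not all equal.
(b) Every nondegenerate segment of beliefs that is collinear with $\rho$ contains a belief with a unique optimal action.
\end{assumption}

The assumption holds if $u_P$ is strictly concave in $a$ and the ideal actions are not all equal. It also allows best responses that jump. Some restriction on ties is needed. If both $0$ and $1$ are optimal at the prior, the human can reproduce any vector $x$ by mixing while the agent babbles, and then $V^F=V_B$.

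\begin{definition}
The \emph{response set} $R$ is the closure of $\bigcup_{\nu\gg0}B(\nu)$. States $\theta$ and $\theta'$ are \emph{equivalent}, written $\theta\sim\theta'$, if $\gamma_\theta=\alpha\gamma_{\theta'}+\beta$ on $R$ for some $\alpha>0$ and $\beta\in\R$. The partition into equivalence classes is denoted $\mC^\star$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:ties} holds.
\begin{enumerate}
\item For every $\eps>0$, some mechanism with a full-support filter has an equilibrium and gives the principal at least $V(\mC^\star)-\eps$ in every equilibrium.
\item No mechanism with a full-support filter guarantees more than $V(\mC^\star)$. If $B(\mu)\subseteq R$ for all $\mu\in\Delta(\Theta)$, this bound holds for all filters, and $V^F=V(\mC^\star)$.
\end{enumerate}
\end{theorem}

Each $u_\theta$ lies in $R$, being a limit of best responses to full-support beliefs. Equivalent states therefore have the same ideal action. Together with $V^F\le\overline V$, this proves the first sentence of the next result.

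\begin{corollary}\label{cor:generic}
If Assumption~\ref{as:ties} holds and the ideal actions are pairwise distinct, then $V^F=\overline V$. For every $\rho$, these hypotheses hold on a residual set of continuous profiles $\gamma:[0,1]\to[0,1]^\Theta$, in the uniform topology.
\end{corollary}

In Example~\ref{ex:gap} we obtain $V^\star<V^F=\overline V$. Since $V_2$ and $\overline V$ are continuous in $\gamma$, generic small perturbations of Example~\ref{ex:large} have $V^F$ close to $1$, while a yes-no answer is worth at most about $2/n$. The next example shows that merging states can be costly.

\begin{example}
Let $\gamma_1=u^3$, $\gamma_2=1-u^2$, $\gamma_3=(1-u)^2$ and $\rho=(0.4,0.3,0.3)$. On $(0,1)$ both $\gamma_2$ and $\gamma_3$ lie strictly below $1-u^3$, so only $0$ and $1$ are ever best responses. Ties occur only when state $1$ has probability $1/2$, so Assumption~\ref{as:ties} holds. States $2$ and $3$ are equivalent, and $V^F=V(\mC^\star)=0.6=V_B$. However, $\overline V=0.6+1/120$. The algorithm would like to take an intermediate action in state $2$ and randomize in state $3$. The human never takes an intermediate action, so she cannot enforce that distinction.
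\end{example}

\subsection{Proof Sketch}

The upper bound comes from averaging the agent's strategy within each class, with weights that leave the human's best responses unchanged. The lower bound has three steps.

First, a label can serve as a test. Suppose it is shown with probability proportional to $h_\theta$ after a report of $\theta$. Under truth-telling the human answers it with some $b\in B(\rho h)$. A reporting strategy that supports the truthful answer to every such label can confuse only equivalent states (Lemma~\ref{lem:rigid}). By compactness, finitely many labels detect every substantial error.

Second, all tests must bind in every equilibrium, including those that use only two messages. I identify a message with its distribution over labels, and let $\mM$ be a fine finite subset of a strictly convex body (Lemma~\ref{lem:menu}). By \eqref{eq:offset}, the agent maximizes the linear function $m\cdot(x-b)$. Unless $x-b$ is constant across labels, his optimal messages are all close together. The labels are then almost uninformative, so $x\approx u_\rho\one$. The body is given a corner that is the unique optimal message against every such $x$. This contradicts the use of two messages.

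Third, the body is chosen so close to the convex hull of the truthful reports that each message can be read as a lottery over such reports. The plan acts on this reading.

\subsection{Three labels}

The construction above may need many messages and labels. For smooth preferences there is a much smaller mechanism.

\begin{assumption}[Smoothness]\label{as:smooth}
The optimal action $u_\rho$ at the prior is unique and lies in $(0,1)$. Each $\gamma_\theta$ is twice continuously differentiable near $u_\rho$, and $\sum_\theta\rho_\theta\gamma_\theta''(u_\rho)<0$. The slopes $\gamma_\theta'(u_\rho)$ are nonzero, and the ratios $\gamma_\theta''(u_\rho)/\gamma_\theta'(u_\rho)$ are pairwise distinct.
\end{assumption}

Given smoothness and a unique interior optimum, the assumption excludes only finitely many equalities. The last condition says that the principal's Arrow--Pratt index at $u_\rho$ differs across states. Example~\ref{ex:gap} satisfies the assumption.

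\begin{theorem}\label{thm:three}
Suppose Assumption~\ref{as:smooth} holds. For every $\chi\in[1/2,1)$ there is a mechanism with commitment probability $\chi$, messages $\mM=\Theta$ and three labels, whose unique equilibrium is truthful and gives the principal at least $(2\chi-1)\overline V$. All the probabilities $\kappa_m(s)$ can be taken arbitrarily close to $1/3$.
\end{theorem}

By Proposition~\ref{prop:binary}(a), three is the smallest number of labels that can approach $\overline V$ whenever $V_2<\overline V$. In Example~\ref{ex:gap} the guarantee is not monotone in what the human sees. Two labels and full transparency both give at most $V_2$, while three noisy labels approach $\overline V$.

The mechanism starts from a yes-no question: should the action be above $u_\rho$? A yes makes label $+$ slightly more likely, and a no does the same for label $-$. Each answer is then split into one message per state, with smaller differences in the two label probabilities. The third label absorbs the remaining probability, so these differences can point in any direction of the plane. Each state has its own best direction for widening the spread $x_+-x_-$, and its message points that way. The spread is then largest exactly under truth-telling.

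\section{Discussion}\label{sec:disc}

In these mechanisms the human decides rarely, and in Theorem~\ref{thm:three} she learns almost nothing. Her role is to respond to the statistical meaning of the labels. The algorithm, which sees the whole report, is the one that uses the information. Judging the human's interface by the accuracy of her own decisions would therefore miss its value.

Like the results of \citet{iak}, the theorems exclude perfect pooling by assumption. If the algorithm may also use the report to decide how often to call the human, pooling can be made unattractive to the agent.

\begin{proposition}\label{prop:triage}
Suppose Assumption~\ref{as:ties} holds and $u_\rho<\max_\theta u_\theta$. Allow $\chi$ to depend on the message, with the human updating on the event of being called. For every $\eps>0$ there is a mechanism with the following properties. An equilibrium exists. All equilibria give the agent the same payoff and give the principal at least $V(\mC^\star)-\eps$. There is exactly one pooling profile, and it gives every type of the agent strictly less than the equilibria do.
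\end{proposition}

For this mechanism, condition 3 can be replaced by the requirement that play is not Pareto dominated, for the agent's types, by another profile satisfying conditions 1 and 2.

Other limitations remain. The filters depend on the prior and on preferences, and I give no bound on the size of the mechanism in Theorem~\ref{thm:main}. The agent is indifferent in equilibrium, as he must be when his preferences are state-independent. Such equilibria can be sensitive to payoff perturbations \citep{steg}, and I make no claim of robustness to them.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:binary}}

(a) Fix an equilibrium. Choose two distinct on-path messages that give the first label its smallest and largest probability among on-path messages. Replace each other on-path message by a mixture of these two with the same distribution over labels. The vectors $k^s$ do not change. The new strategy and the old $\sigma_P$ thus form an equilibrium.

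(b) Fix an equilibrium. Let $a_m$ be the posterior mean after an on-path message $m$, and let $\bar a$ be the prior mean. If every $a_m$ equals $\bar a$, babbling over two on-path messages is an equilibrium.

Otherwise, let $m$ have the largest $a_m<\bar a$ and let $m'$ have the smallest $a_{m'}\ge\bar a$. Merge the messages into two groups, according to whether their posterior mean is below $\bar a$. The groups have means $y\le a_m$ and $y'\ge a_{m'}$, with $y'>\bar a$. Any $z,z'$ with $y\le z<\bar a<z'\le y'$ are the posterior means of a garbling of this binary signal. Let the agent send $m$ and $m'$ according to such a garbling.

If $a_{m'}>\bar a$, take $(z,z')=(a_m,a_{m'})$. If $a_{m'}=\bar a$, choose $z,z'$ so that $u_A(z)-u_A(a_m)=u_A(z')-u_A(a_{m'})$ is small and positive. In both cases $m$ and $m'$ give equal payoffs, at least as high as before. Every other message is now off path and gives no more than before. This is an equilibrium. \qed

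\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The upper bound.} If $Q$ has no equilibrium, then $G(Q)=V_B\le V(\mC^\star)$. Otherwise fix an equilibrium $(\sigma_A,\sigma_P)$. For each class $C$, choose a representative utility $\gamma_C$ and write $\gamma_\theta=\alpha_\theta\gamma_C+\beta_\theta$ on $R$, with $\alpha_\theta>0$. For $\theta\in C$, define
\[\sigma'_A(m|\theta)=\frac{\sum_{\theta'\in C}\rho_{\theta'}\alpha_{\theta'}\sigma_A(m|\theta')}{\sum_{\theta'\in C}\rho_{\theta'}\alpha_{\theta'}} .\]
The on-path messages and labels are unchanged. At each label, the human's objective $\sum_\theta\rho_\theta k^s_\theta\gamma_\theta$ changes on $R$ only by a constant. Under either hypothesis of part 2, all her best responses lie in $R$ both before and after the change. They are therefore the same, and $(\sigma_A',\sigma_P)$ is an equilibrium. It gives one lottery to each class, all with the same mean, so it yields at most $V(\mC^\star)$.

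\paragraph{Tests.} For a stochastic matrix $\tau:\Theta\to\Delta(\Theta)$, write $(\tau h)_\theta=\sum_{\theta'}\tau(\theta'|\theta)h_{\theta'}$. A \emph{test} is a pair $(h,b)$ with $h\gg0$ and $b\in B(\rho h)$. The matrix $\tau$ \emph{passes} it if $b\in I(\rho\,\tau h)$. The matrices that pass a given test form a closed set, which does not change when $h$ is rescaled.

\begin{lemma}\label{lem:rigid}
Suppose Assumption~\ref{as:ties} holds. If $\tau$ passes every test and $\tau(\theta'|\theta)>0$, then $\theta\sim\theta'$.
\end{lemma}

\begin{proof}
Define the linear map $T$ on $\R^\Theta$ by $T(\rho h)=\rho\,\tau h$. Passing every test means that $I(\nu)\subseteq I(T\nu)$ for all $\nu\gg0$. Let $P$ be a limit point of the sequence $T^j$, and let $\overline P=\lim_N\frac1N\sum_{j<N}T^j$. Both exist because $\tau$ is stochastic. Both fix $\rho$ and map positive vectors to positive vectors, and $\overline PT=\overline P$.

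\emph{Step 1. For $L\in\{P,\overline P\}$, the set $\Omega_L=\{\nu\gg0:|B(L\nu)|=1\}$ is dense in the positive orthant.} Fix $\nu\gg0$. The map $L$ sends the segment $[\rho,\nu]$ onto $[\rho,L\nu]$. If $L\nu$ is proportional to $\rho$, then $\nu\in\Omega_L$ by Assumption~\ref{as:ties}(a). Otherwise, applying $L$ and normalizing is a homeomorphism from $[\rho,\nu]$ onto a segment of beliefs that starts at $\rho$. By Assumption~\ref{as:ties}(b), points of $\Omega_L$ are dense in $[\rho,\nu]$.

\emph{Step 2. $B(\nu)\cap B(\overline P\nu)\neq\varnothing$ for all $\nu\gg0$.} The intervals $I(T^j\nu)$ increase with $j$. Since $I$ has a closed graph, they all lie in $I(P\nu)$. If $\nu\in\Omega_P$, a single action is therefore optimal at every $T^j\nu$, $j\ge0$. The vectors at which a given action is optimal form a closed convex set, so this action is also optimal at $\overline P\nu$. Step 1 and the closed graph of $B$ extend the claim to all $\nu\gg0$.

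\emph{Step 3. If $\overline Pd=0$, then $\sum_\theta d_\theta\gamma_\theta$ is constant on $R$.} Let $W(\nu)=\max_u\sum_\theta\nu_\theta\gamma_\theta(u)$, a convex function. Take $\nu\in\Omega_{\overline P}$. By Step 2, the unique element of $B(\overline P\nu)$ is optimal at every positive vector $\nu+td$. So $W$ is affine along that line, within the positive orthant. By Step 1 and continuity, the same holds for every line in direction $d$.

The slope is the same on all these lines. To see this, convolve $W$ with a smooth probability density supported in the ball of radius $r$. On the convex set $\{\nu:\min_\theta\nu_\theta>r\}$, the result $W_r$ is smooth and convex and satisfies $d^\top\nabla^2W_r\,d=0$. The Hessian is positive semidefinite, so $\nabla^2W_r\,d=0$. Hence the derivative of $W_r$ in direction $d$ is constant on that set. Letting $r\to0$ gives a number $c_d$ such that $W(\nu+td)=W(\nu)+tc_d$ whenever both arguments are positive.

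Now let $u\in B(\nu)$ with $\nu\gg0$. Then $W(\nu+td)\ge W(\nu)+t\sum_\theta d_\theta\gamma_\theta(u)$ for $t$ of either sign. Thus $\sum_\theta d_\theta\gamma_\theta(u)=c_d$, and continuity extends this to $R$.

\emph{Step 4.} Let $v_\theta$ be the restriction of $\gamma_\theta-\gamma_\theta(u_\rho)$ to $R$. It is nonzero, because $R$ contains the unique maximizer $u_\theta$ and at least one other point. Fix $\theta'$, and let $\nu$ equal $\rho_{\theta'}$ in coordinate $\theta'$ and zero elsewhere. Since $\overline P(T\nu-\nu)=0$ and $u_\rho\in R$, Step 3 gives
\[\rho_{\theta'}v_{\theta'}=\sum_\theta\rho_\theta\tau(\theta'|\theta)\,v_\theta .\]
Put a Euclidean norm on the span of the $v_\theta$. The triangle inequality gives $\rho_{\theta'}|v_{\theta'}|\le\sum_\theta\rho_\theta\tau(\theta'|\theta)|v_\theta|$. The two sides have the same sum over $\theta'$, so equality holds for each $\theta'$. Hence $v_\theta$ is a positive multiple of $v_{\theta'}$ whenever $\tau(\theta'|\theta)>0$.
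\end{proof}

\paragraph{The menu of messages.}

\begin{lemma}\label{lem:menu}
Let $A$ be an affine subspace of $\R^S$ with direction space $A_0$. Let $K_0$ be the convex hull of finitely many points $q_\theta\in A$, and fix $w\in A_0\setminus\{0\}$ and $\delta>0$. There are $m_0\in A$ and $r>0$ such that, for every $\zeta>0$, some finite $\mM\subset A$ contains $m_0$ and all the $q_\theta$ and has these properties:
\begin{enumerate}
\item[(i)] every $m\in\mM$ is within $2\delta$ of $K_0$;
\item[(ii)] if $z\in A_0$ and $|z-w|<r$, then $m_0$ is the unique maximizer of $z\cdot m$ on $\mM$;
\item[(iii)] if $z\in A_0\setminus\{0\}$, any two maximizers of $z\cdot m$ on $\mM$ are within $\zeta$ of each other.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k_0$ maximize $w\cdot k$ on $K_0$, and set $m_0=k_0+\delta w/|w|$. Let $K$ be the set of $k\in A$ such that
\[\dist(k,K_0)+c\,|k-m_0|^2\le2\delta
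\quad\text{and}\quad
r\big(|k-m_0|+|k-m_0|^2\big)\le w\cdot(m_0-k).\]
This set is compact and contains $m_0$. Since $w\cdot(m_0-k)\ge\delta|w|$ on $K_0$, we can fix $c,r>0$ so small that $K_0\subseteq K$. Any subset of $K$ that contains $m_0$ satisfies (i) by the first inequality and (ii) by the second.

Both constraints are strictly convex, so the midpoint of two distinct points of $K$ is interior to $K$ in $A$. Every nonzero $z\in A_0$ therefore has a unique maximizer on $K$. Let $\mM_j$ be a finite $1/j$-net of $K$ containing $m_0$ and the $q_\theta$. Suppose (iii) fails for every $\mM_j$. Normalize the corresponding vectors $z$ and pass to a convergent subsequence. In the limit, a unit vector has two maximizers on $K$ at distance at least $\zeta$, a contradiction.
\end{proof}

\paragraph{The lower bound.} Fix $\eps>0$, and let $\operatorname{err}(\tau)=\sum_{\theta\not\sim\theta'}\rho_\theta\tau(\theta'|\theta)$.

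\emph{Labels.} The set $\{\tau:\operatorname{err}(\tau)\ge\eps\}$ is compact. By Lemma~\ref{lem:rigid} each of its elements fails some test, and failing a test is an open condition. So there is a finite list of tests such that any $\tau$ passing all of them has $\operatorname{err}(\tau)<\eps$.

Add to the list the test $(\one,u_\rho)$ and some test with $b\ne u_\rho$. Scale the vectors $h$ down until their sum is below $1$ in every coordinate. Then add one more test, whose vector $h$ brings the sum to $\one$. Denote the final list by $(h^s,b_s)_{s\in S}$. Each $q_\theta=(h^s_\theta)_{s\in S}$ is a full-support distribution on $S$, and $b=(b_s)_{s\in S}$ is not constant.

\emph{Messages.} Apply Lemma~\ref{lem:menu} with $A=\{k:\sum_sk_s=1\}$, and with $w\neq0$ the orthogonal projection of $u_\rho\one-b$ on $A_0$. Take $\delta$ so small that all points within $2\delta$ of $K_0$ have coordinates at least some $p>0$. Set $\kappa_m=m$, and use an offsetting plan with targets $b$.

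To choose $\zeta$, suppose that all on-path messages are within $\zeta$ of each other. Then the coordinates of each $k^s$ are at least $p$ and differ by at most $\zeta$. As $\zeta\to0$, the human's posteriors converge uniformly to $\rho$, and her best responses to $u_\rho$. Fix $\zeta$ so small that $|x-u_\rho\one|<r$ in this situation.

\emph{An equilibrium exists.} Let type $\theta$ send $q_\theta$, and let the human answer $s$ with $b_s$. This is a best response because $k^s=h^s$. The agent is indifferent by \eqref{eq:offset}. If all the $q_\theta$ were equal, every $b_s$ would equal $u_\rho$. So at least two messages are used.

\emph{In every equilibrium $x-b$ is constant.} Let $z$ be the projection of $x-b$ on $A_0$. By \eqref{eq:offset}, on-path messages maximize $z\cdot m$. If $z\ne0$, they are within $\zeta$ of each other by (iii). Then $|z-w|\le|x-u_\rho\one|<r$, so by (ii) only $m_0$ is on path. This contradicts condition 3. Hence $x=b+t\one$ for some $t\in[-1,1]$.

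\emph{Every equilibrium is accurate.} By (i), for each $m$ we can choose $\lambda(\cdot|m)\in\Delta(\Theta)$ such that $|m-\sum_{\theta'}\lambda(\theta'|m)q_{\theta'}|\le2\delta$. Given an equilibrium, let
\[\tau(\theta'|\theta)=\sum_m\sigma_A(m|\theta)\lambda(\theta'|m).\]
Then $|k^s_\theta-(\tau h^s)_\theta|\le2\delta$ and $b_s+t\in I(\rho k^s)$ for all $s$ and $\theta$.

I claim that for small $\delta$, every equilibrium has $\operatorname{err}(\tau)<\eps$. Otherwise, take counterexamples with $\delta\to0$, keeping the list of tests fixed, and pass to a limit $(\tau,t)$. It satisfies $\operatorname{err}(\tau)\ge\eps$ and $b_s+t\in I(\rho\,\tau h^s)$ for all $s$. The test $(\one,u_\rho)$ gives $u_\rho+t\in I(\rho)=\{u_\rho\}$, so $t=0$. Thus $\tau$ passes every listed test, a contradiction.

\emph{Payoffs.} Let $(\hat\pi_C)_{C\in\mC^\star}$ be lotteries with a common mean that attain $V(\mC^\star)$. In the offsetting plan use $\hat\pi_m=\sum_{\theta'}\lambda(\theta'|m)\hat\pi_{C(\theta')}$, where $C(\theta')$ is the class of $\theta'$. Utilities lie in $[0,1]$, so every equilibrium gives the principal at least $(2\chi-1)(V(\mC^\star)-\eps)$. Since $\eps>0$ is arbitrary and $\chi$ can be close to $1$, part 1 follows. \qed

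\subsection{Proof of Corollary~\ref{cor:generic}}

It remains to prove genericity. Let $Z_j$ be the set of profiles $\gamma$ for which at least one of the following holds:
\begin{itemize}
\item two states share an optimal action;
\item $\diam B(\mu)\ge1/j$ at $\mu=\rho$ or at a degenerate belief;
\item $\diam B(\mu)\ge1/j$ throughout some segment of beliefs that is collinear with $\rho$ and has length at least $1/j$.
\end{itemize}
The graph of $B$ is closed jointly in $(\gamma,\mu)$, and the family of such segments is compact. Hence $Z_j$ is closed.

Consider piecewise linear profiles with common nodes, such that the nodes have pairwise distinct prior-expected payoffs and the states have unique, pairwise distinct ideal actions. These profiles are dense. Indeed, shrink the values of a given profile slightly into $(0,1)$ and interpolate on a fine grid. For each state, raise the value at a separate node near its maximum just above that maximum. Then perturb the nodal values to remove ties at the prior.

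For such a profile, $|B(\mu)|>1$ requires two nodes to tie at $\mu$. Two nodes tie on an affine set that does not contain $\rho$, so each line through $\rho$ contains only finitely many ties. The profile thus lies in no $Z_j$, and each $Z_j$ is nowhere dense.

Finally, let $\gamma\notin\bigcup_jZ_j$. Then Assumption~\ref{as:ties}(a) holds with distinct ideal actions. If (b) failed on some segment, the closed sets $\{\mu:\diam B(\mu)\ge1/j\}$ would cover it. By Baire's theorem one of them would contain a subsegment, which puts $\gamma$ in $Z_j$ for large $j$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

\paragraph{The human's response.} Let $e_\theta\in\{-1,1\}$ be the sign of $\gamma'_\theta(u_\rho)$. Choose a closed interval $J\subset(0,1)$ around $u_\rho$ on which the $\gamma_\theta$ are twice continuously differentiable, the $\gamma_\theta'$ do not vanish, $\sum_\theta\rho_\theta\gamma_\theta''<0$, and the ratios $\gamma_\theta''/\gamma_\theta'$ stay pairwise distinct.

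Let $N=[\frac13-2\delta,\frac13+2\delta]^\Theta$. For small $\delta>0$ and all $h$ in a neighborhood of $N$, the set $B(\rho h)$ lies in the interior of $J$, and the objective has a negative second derivative on $J$. So $B(\rho h)$ is a single point $f(h)$. By the implicit function theorem, $f$ is continuously differentiable, with
\[\frac{\partial f}{\partial h_\theta}=\rho_\theta\psi_\theta(h),\qquad
\psi_\theta(h)=\frac{\gamma_\theta'(f(h))}{H(h)},\qquad
H(h)=-\sum_\theta\rho_\theta h_\theta\gamma_\theta''(f(h))>0 .\]
On $N$, each $e_\theta\psi_\theta$ is bounded below by a positive constant. Also, $f=u_\rho$ at constant vectors. Fix such a $\delta$, which may be arbitrarily small.

\paragraph{The filter.} Let $h^\pm_\theta=\frac13\pm\delta e_\theta$. The signs of the derivatives give $f(h^-)<u_\rho<f(h^+)$. Define the plane vectors
\[w_\theta=\big(\psi_\theta(h^+),-\psi_\theta(h^-)\big),\qquad
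\xi=\big(u_\rho-f(h^+),\,u_\rho-f(h^-)\big)\neq0 .\]
No two of the $w_\theta$ are parallel, because the numbers
\[\frac{\psi_\theta(h^+)}{\psi_\theta(h^-)}=\frac{H(h^-)}{H(h^+)}\exp\int_{f(h^-)}^{f(h^+)}\frac{\gamma_\theta''(u)}{\gamma_\theta'(u)}\,du\]
are pairwise distinct. The vectors $g_\theta=w_\theta/|w_\theta|$ therefore satisfy
\begin{equation}\label{eq:sort}
w_\theta\cdot(g_m-g_\theta)<0\quad\text{for all }m\neq\theta .
\end{equation}
Perturb them slightly so that \eqref{eq:sort} still holds and the numbers $\xi\cdot g_m$ are pairwise distinct. For small $\eta>0$ and $m\in\Theta$, set
\[\big(\kappa_m(+),\kappa_m(-)\big)=(h^+_m,h^-_m)+\eta g_m,\qquad \kappa_m(0)=1-\kappa_m(+)-\kappa_m(-).\]
Every strategy then has $k^s\in N$ for all three labels, so $x_s=f(k^s)$.

Let $b$ be the vector of responses under truth-telling. Use the offsetting plan with targets $b$ and with lotteries $\hat\pi_\theta$ that attain $\overline V$. By \eqref{eq:offset} truth-telling is an equilibrium, and it yields at least $(2\chi-1)\overline V$.

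\paragraph{Uniqueness.} Fix any equilibrium, and write $D=x-b$. In what follows, $c>0$ and the constants in $O(\cdot)$ do not depend on $\eta$ or on the equilibrium. By \eqref{eq:offset}, the agent chooses $m$ to maximize
\begin{equation}\label{eq:pay}
\delta e_m(D_+-D_-)+\eta\,g_m\cdot(D_+-D_0,\ D_--D_0).
\end{equation}

Suppose first that all on-path messages have the same sign $e_m$. Each $k^s$ is then within $O(\eta)$ of a constant vector, so $x_s=u_\rho+O(\eta)$. Moreover, $b_\pm=f(h^\pm)+O(\eta)$ and $b_0=u_\rho+O(\eta)$. For distinct on-path messages $m$ and $m'$, the values of \eqref{eq:pay} differ by $\eta\,[\xi\cdot(g_m-g_{m'})+O(\eta)]$. This is nonzero for small $\eta$, a contradiction.

Hence messages of both signs are on path. Let $\alpha$ be the ex-ante probability that $e_m\ne e_\theta$. Let $\beta$ be the probability that $m\neq\theta$ and $e_m=e_\theta$. Each $k^s$ differs from its truthful value by $O(\alpha+\eta\beta)$, so $|D|=O(\alpha+\eta\beta)$. Indifference in \eqref{eq:pay} between two messages of opposite signs gives
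\begin{equation}\label{eq:indiff}
|D_+-D_-|=O\big(\eta(\alpha+\eta\beta)\big).
\end{equation}
Now apply the mean value theorem to $f(k^+)-f(k^-)$ along the segment from truth-telling to $\sigma_A$. For some point $(\tilde k^+,\tilde k^-)$ on the corresponding segment, and with $\tilde w_\theta=(\psi_\theta(\tilde k^+),-\psi_\theta(\tilde k^-))$,
\begin{equation}\label{eq:mvt}
D_+-D_-=\sum_{\theta,m}\rho_\theta\sigma_A(m|\theta)\ \tilde w_\theta\cdot\big[\delta(e_m-e_\theta)(1,-1)+\eta(g_m-g_\theta)\big].
\end{equation}
If $e_m\ne e_\theta$, the inner product equals $-2\delta e_\theta[\psi_\theta(\tilde k^+)+\psi_\theta(\tilde k^-)]+O(\eta)$, which is at most $-c$ for small $\eta$. If $e_m=e_\theta$, it is $O(\eta)$. Comparing \eqref{eq:indiff} with \eqref{eq:mvt} shows that $\alpha=O(\eta)$.

It follows that $\tilde k^\pm=h^\pm+O(\eta)$. So $\tilde w_\theta\to w_\theta$ as $\eta\to0$, uniformly over equilibria. By \eqref{eq:sort}, after decreasing $c$, the inner product in \eqref{eq:mvt} is at most $-c\eta$ whenever $m\ne\theta$ and $e_m=e_\theta$. Therefore
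\[D_+-D_-\le-c(\alpha+\eta\beta).\]
For small $\eta$ this is compatible with \eqref{eq:indiff} only if $\alpha=\beta=0$. The equilibrium is truthful. \qed

\subsection{Proof of Proposition~\ref{prop:triage}}

Start from the finite list of tests in the proof of Theorem~\ref{thm:main}. Add a test with $b_s>u_\rho$, which exists because $\max_\theta u_\theta\in R$. Put $w=u_\rho\one-b$. Scale up the added test until $q_\theta\cdot w<0$ for all $\theta$. Then scale all tests down by a common factor until $q_\theta\cdot\one<1$ for all $\theta$. Apply Lemma~\ref{lem:menu} with $A=A_0=\R^S$. For small $\delta$, every message satisfies $m\gg0$, $m\cdot\one<1$ and $m\cdot w<0$. Choose $\zeta$, $\lambda$ and $\hat\pi_m$ as before, and let $\hat u$ be the common mean of the $\hat\pi_m$.

Fix $\omega\in(0,1/2)$. After message $m$, the mechanism does the following:
\begin{itemize}
\item with probability $\omega m_s$, it calls the human and shows her label $s$;
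\item with probability $1-2\omega$, it draws the action from $\hat\pi_m$;
\item with the remaining probability $\omega(2-m\cdot\one)$, it takes the action $(1-m\cdot b)/(2-m\cdot\one)\in[0,1]$.
\end{itemize}
The human's belief at $s$ is proportional to $\rho k^s$, where $k^s_\theta=\sum_m\sigma_A(m|\theta)m_s$. The agent's payoff is
\[U_A(m)=(1-2\omega)\hat u+\omega+\omega\,m\cdot(x-b).\]
The argument for the lower bound in Theorem~\ref{thm:main} applies with $z=x-b$. An equilibrium exists, and every equilibrium has $x=b$. For small $\delta$, every equilibrium gives the principal at least $(1-2\omega)(V(\mC^\star)-\eps)$. Every equilibrium gives the agent exactly $(1-2\omega)\hat u+\omega$.

In a pooling profile $x=u_\rho\one$, so $x-b=w$. By Lemma~\ref{lem:menu}(ii), pooling on $m_0$ is the only such profile. It changes the agent's payoff by $\omega\,m_0\cdot w<0$. Taking $\eps$ and $\omega$ small completes the proof. \qed

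\end{document}
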